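# Tight Rates of Probabilistic Variance-Reduced Shuffling Gradient Descent for Every Refresh Probability

Claude

*Autonomous unpublished manuscript*

**Abstract:** The probabilistic variance-reduced shuffling gradient algorithm (PVR-RG) of Jiang, Zeng and So computes a full gradient with probability $p$ in each epoch. Its known $\mathcal O(1/K)$ rate for nonconvex sums of $n$ smooth functions requires $p>1/2$, so at most half of the full gradients are saved on average. This paper determines the worst-case rate of the algorithm for every $p\in[0,1]$, up to absolute constants. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $K$ the number of epochs and $q=\max\{p,1/K\}$. With the best constant step size, the rate is
$$\Theta\Big(\frac{L\Delta}{K}\max\big\{1,\sqrt{\rho/q}\big\}\Big),$$
where $\rho=1$ for the worst order and $\rho=n^{-1/2}$ for random reshuffling. Thus reshuffling keeps the $\mathcal O(L\Delta/K)$ rate with $\sqrt n$ times fewer full gradients. In dimension $n+1$, no order and no refresh rule does better. In fixed dimension, a balanced order attains $\rho=\Theta(1/n)$, which is again optimal. When full gradients are rare, reshuffling is also polynomially faster than independent sampling with the same estimator.

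**Key Words:** Random reshuffling, Variance reduction, Refresh probability, Lower bound, Nonconvex optimization

## 1 Introduction

Many learning and estimation problems ask for a stationary point of an average of $n$ smooth nonconvex functions. Such problems are commonly solved by shuffling algorithms, which visit every sample once per epoch. Their convergence for nonconvex objectives was established in [2, 3]. The works [4, 5] showed that the effect of the order is governed by partial sums of gradient errors, and [5] reduced these sums by balancing the gradients of the previous epoch. Lower bounds valid for all orders were given in [6] for strongly convex and Polyak–Łojasiewicz objectives. All these rates depend on a gradient variance.

Variance reduction removes this dependence. SVRG [7] corrects each stochastic gradient using a full gradient at a reference point, and its loopless form [8, 9] refreshes that point at random times. Write $N=L\Delta/\epsilon^2$ for a target gradient norm $\epsilon$. With independent sampling, SVRG needs $\mathcal O(n+n^{2/3}N)$ gradient evaluations [10, 11]. The recursive estimator of [12] needs $\mathcal O(n+\sqrt nN)$, which is optimal [13].

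Variance reduction under shuffling was studied in [14] for strongly convex problems. For nonconvex problems, the works [15, 16] use one full gradient per epoch, and $\mathcal O(N)$ epochs suffice. The work [17] obtains the same epoch count with an accumulated surrogate of the full gradient, but it still renews the reference point in every epoch. A Bernoulli refresh under reshuffling was analyzed in [15] for strongly convex objectives.

The closest work is that of Jiang, Zeng and So [1], who treat the Bernoulli refresh for nonconvex objectives and arbitrary orders. The step-size bound in their Theorem 3.1 contains the factor $2p-1$, so it applies only when $p>1/2$. Hence all these nonconvex shuffling guarantees use $\Theta(N)$ reference points. In addition, the recent survey [18] reports no lower bound specific to shuffled variance reduction.

This paper determines how rarely the algorithm of [1] can refresh. The contributions are the following.

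- The theorem of [1] is extended to all $p\in[0,1]$, with a rate that depends on the order. Within $\mathcal O(N)$ epochs, the number of full gradients falls from $\Theta(N)$ to $\mathcal O(1+N/\sqrt n)$ under random reshuffling. Under a balanced order in dimension $d$, it falls to $\mathcal O(1+N\min\{d,\sqrt{d+\log n}\}/n)$.
- Lower bounds are proved for every constant step size and every refresh rule, including adaptive ones. They match the upper bounds for the worst order, for random reshuffling, and for the balanced order in fixed dimension. The last two lower bounds hold for every sequence of permutations.
- Reshuffling is separated from independent sampling. With a single full gradient and small $\epsilon$, the former needs $\mathcal O(\sqrt nN^2)$ inner steps and the latter needs $\Omega(N^3)$.

Section 2 describes the algorithm and the orders. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

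### 1.1 Notation

We write $[n]=\{0,\dots,n-1\}$, and $\|\cdot\|$ is the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. For real random variables $a_1,\dots,a_K$, we use the norm
$$\|a\|_K=\Big(\sum_{k=1}^K\mathbb E a_k^2\Big)^{1/2}.$$

## 2 Problem Description and Algorithm Design

For $n\ge2$, consider
$$\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\frac1n\sum_{j\in[n]}f_j(x).\tag{1}$$
We study the algorithm of [1], started with $\tau_1=x_1$.

**Algorithm 1** (PVR-RG [1])

> **Input:** $x_1$, step size $\eta>0$, probability $p\in[0,1]$, number of epochs $K$.
>
> **For** $k=1,\dots,K$:
> 1. If $k=1$, set $\tau_k=x_k$. Otherwise set $\tau_k=x_k$ with probability $p$, independently of the past, and $\tau_k=\tau_{k-1}$ with probability $1-p$.
> 2. Choose a permutation $\pi_k$ of $[n]$ and set $x_k^0=x_k$.
> 3. For $i=0,\dots,n-1$, set
> $$g_k^i=\nabla f_{\pi_k^i}(x_k^i)-\nabla f_{\pi_k^i}(\tau_k)+\nabla f(\tau_k),\qquad x_k^{i+1}=x_k^i-\frac\eta n g_k^i.$$
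> 4. Set $x_{k+1}=x_k^n$.

Each assignment $\tau_k=x_k$, including the first, is called a *refresh* and costs one full gradient. Let $v_k=\frac1n\sum_i g_k^i$. We consider three ways of choosing $\pi_k$, each with a parameter $\rho\le1$.

- **Arbitrary order (AO), $\rho=1$.** The permutation may depend in any way on the history up to and including $\tau_k$. This covers cyclic and shuffle-once orders.
- **Random reshuffling (RR), $\rho=n^{-1/2}$.** The permutation is uniform and independent of that history.
- **Balanced order (BO), $\rho=s/n$ with $1\le s\le n$.** The first permutation is arbitrary. After epoch $k$, attach the vector $z_j=g_k^i-v_k$ to the sample $j=\pi_k^i$. Choose $\pi_{k+1}$ so that
$$\max_{i\le n}\Big\|\sum_{l<i}z_{\pi_{k+1}^l}\Big\|\le s\max_j\|z_j\|.\tag{2}$$

**Remark 2.1.** *Any $n$ vectors in $\mathbb R^d$ with zero sum admit an order satisfying (2) with $s=\min\{d,n\}$ [19]. They also admit one with $s=\mathcal O(\sqrt{d+\log n})$, by [20] and the transference from signs to orders in [21]. The idea of ordering samples by the previous epoch's gradients is due to [5]. BO needs no extra gradient evaluations. It does store $n$ vectors and solve an ordering problem, and we do not count that cost.*

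## 3 Theoretical analysis

The following assumption is slightly weaker than that of [1], where every $f_j$ is bounded below.

**Assumption 3.1.** *Every $f_j$ is $L$-smooth, and $f(x_1)-\inf f\le\Delta<\infty$.*

Define
$$G_k=\|\nabla f(x_k)\|,\quad \delta_k=\|x_{k+1}-x_k\|,\quad r_k=\|x_k-\tau_k\|,\quad b_k=\Big(\frac1n\sum_{i\in[n]}\|x_k^i-x_k\|^2\Big)^{1/2},$$
and
$$q=\max\{p,1/K\},\qquad \theta_*=\min\{1,\sqrt{q/\rho}\}.$$

We begin with the descent inequality of [1, Lemmas 3.1 and 3.2].

**Lemma 3.1.** *Under Assumption 3.1, if $\eta L\le1/2$, then*
$$f(x_{k+1})\le f(x_k)-\frac\eta2G_k^2-\frac1{4\eta}\delta_k^2+\frac{\eta L^2}2b_k^2.$$

*Proof.* Since $x_{k+1}=x_k-\eta v_k$, smoothness and the polarization identity give
$$f(x_{k+1})\le f(x_k)-\frac\eta2G_k^2-\Big(\frac1{2\eta}-\frac L2\Big)\delta_k^2+\frac\eta2\|v_k-\nabla f(x_k)\|^2.$$
The terms evaluated at $\tau_k$ cancel over an epoch. Hence
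$$v_k-\nabla f(x_k)=\frac1n\sum_i\big(\nabla f_{\pi_k^i}(x_k^i)-\nabla f_{\pi_k^i}(x_k)\big),$$
whose norm is at most $Lb_k$. □

An old reference point therefore matters only through $b_k$. The next lemma shows that the order scales this effect by $\rho$.

**Lemma 3.2.** *Let Assumption 3.1 hold. For AO and RR with $\eta L\le1/2$,*
$$\|b\|_K^2\le2\eta^2\|G\|_K^2+\tfrac32\eta^2L^2\rho^2\|r\|_K^2.$$
*For BO with $\eta L\le1/12$,*
$$\|b\|_K^2\le8\eta^2\|G\|_K^2+32\eta^2L^2\rho^2\|r\|_K^2.$$

*Proof.* Suppose that vectors $h_j$ have zero sum, and let $V=\frac1n\sum_j\|h_j\|^2$. Then
$$\Big\|\sum_{l<i}h_{\pi^l}\Big\|^2\le i(n-i)V\ \text{ for every }\pi,\qquad
\mathbb E\Big\|\sum_{l<i}h_{\pi^l}\Big\|^2=\frac{i(n-i)}{n-1}V\ \text{ for uniform }\pi.\tag{3}$$
The inequality is Cauchy–Schwarz applied to $\sum_l(\mathbf 1_{l<i}-i/n)h_{\pi^l}$. The identity, also used in [2], follows from $\mathbb E\langle h_{\pi^l},h_{\pi^{l'}}\rangle=-V/(n-1)$ for $l\ne l'$.

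In epoch $k$, take
$$h_j=\nabla f_j(x_k)-\nabla f_j(\tau_k)-\nabla f(x_k)+\nabla f(\tau_k),\qquad S_k^i=\sum_{l<i}h_{\pi_k^l}.$$
These $h_j$ have zero sum, and $V\le L^2r_k^2$. The inner updates give
$$\|x_k^i-x_k\|\le\frac\eta n\Big(iG_k+\|S_k^i\|+L\sum_{l<i}\|x_k^l-x_k\|\Big).\tag{4}$$

*AO and RR.* The last sum in (4) is at most $\sqrt{in}\,b_k$. Put $\sigma_k^2=n^{-3}\sum_{i\in[n]}\|S_k^i\|^2$. Taking root mean squares over $i\in[n]$ yields
$$b_k\le\frac{\eta G_k}{\sqrt3}+\eta\sigma_k+\frac{\eta L}{\sqrt2}b_k.$$
As $(1-\eta L/\sqrt2)^2\ge1/3$, we obtain $b_k^2\le\eta^2(2G_k^2+6\sigma_k^2)$.

Now use (3) and $\sum_i i(n-i)=n(n^2-1)/6$. For AO, we get $\sigma_k^2\le L^2r_k^2/6$. For RR, conditioning on the history gives
$$\mathbb E\sigma_k^2\le\frac{n+1}{6n^2}L^2\,\mathbb Er_k^2\le\frac{L^2}{4n}\mathbb Er_k^2.$$
Summing over $k$ proves the first claim.

*BO.* Let $D_k=\max_{0\le i\le n}\|x_k^i-x_k\|$ and $D_0=0$. We claim that
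$$\frac1n\max_i\|S_k^i\|\le2\rho Lr_k+5LD_{k-1}.\tag{5}$$
At a refresh, the left side is zero. Otherwise $\tau_k=\tau_{k-1}$. Let $\hat x_j$ be the point at which sample $j$ was processed in epoch $k-1$, so that $\|\hat x_j-x_k\|\le2D_{k-1}$.

The vectors $z_j$ of that epoch are obtained by centering $\nabla f_j(\hat x_j)-\nabla f_j(\tau_k)$. By (2), their partial sums along $\pi_k$ have norm at most $2sL(r_k+2D_{k-1})$. The vectors $h_j-z_j$ are obtained by centering $\nabla f_j(x_k)-\nabla f_j(\hat x_j)$. By (3), their partial sums have norm at most $nLD_{k-1}$. Adding these bounds and using $s\le n$ proves (5).

Substituting (5) into (4) gives
$$D_k\le\eta G_k+2\eta L\rho r_k+5\eta LD_{k-1}+\eta LD_k.$$
Thus $(1-6\eta L)\|D\|_K\le\eta\|G\|_K+2\eta L\rho\|r\|_K$. Since $b_k\le D_k$, the second claim follows. □

Next, we bound the distance to the reference point by the movement of the iterates, with no restriction on $p$.

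**Lemma 3.3.** *For every $p\in[0,1]$, we have $\|r\|_K\le(2/q)\|\delta\|_K$.*

*Proof.* Independence of the refresh decision gives $\mathbb Er_{k+1}^2=(1-p)\mathbb E\|x_{k+1}-\tau_k\|^2$. Let $\omega=\sqrt{1-p}$. Minkowski's inequality and $r_1=0$ imply
$$(\mathbb Er_k^2)^{1/2}\le\sum_{j=1}^{k-1}\omega^j(\mathbb E\delta_{k-j}^2)^{1/2}.$$
By the triangle inequality in $\mathbb R^K$, we have $\|r\|_K\le\big(\sum_{j=1}^{K-1}\omega^j\big)\|\delta\|_K$. Since $\omega\le1-p/2$, the sum is at most $\min\{K,2/p\}\le2/q$. □

The three lemmas combine into the main upper bound.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $p\in[0,1]$ and $K\ge1$. Put $a=1/2$ for AO and RR, and $a=1/12$ for BO. If $0<\eta\le a\theta_*/L$, then*
$$\frac1K\sum_{k=1}^K\mathbb E\Big[\|\nabla f(x_k)\|^2+\frac{\|x_{k+1}-x_k\|^2}{4\eta^2}\Big]\le\frac{4\Delta}{\eta K}.\tag{6}$$
*For $\eta=a\theta_*/L$, the right side equals $\dfrac{4L\Delta}{aK}\max\{1,\sqrt{\rho/q}\}$.*

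*Proof.* The step size satisfies $(\eta L)^2\le a^2$ and $(\eta L)^4\rho^2/q^2\le a^4$. By Lemmas 3.2 and 3.3, the quantity $\frac{\eta L^2}2\|b\|_K^2$ is at most
$$a^2\eta\|G\|_K^2+\frac{3a^4}\eta\|\delta\|_K^2\quad\text{(AO, RR)},\qquad
4a^2\eta\|G\|_K^2+\frac{64a^4}\eta\|\delta\|_K^2\quad\text{(BO)}.$$
Both expressions are at most $\frac\eta4\|G\|_K^2+\frac3{16\eta}\|\delta\|_K^2$. Summing Lemma 3.1 over $k$ and taking expectations gives
$$\frac\eta4\|G\|_K^2+\frac1{16\eta}\|\delta\|_K^2\le\Delta,$$
which is (6). □

**Corollary 3.1.** *Let Assumption 3.1 hold, let $N=L\Delta/\epsilon^2\ge1$, and fix a budget $R\ge1$. Choose*
$$K=\Big\lceil\max\Big\{\frac{4N}a,\frac{32\rho N^2}{a^2R}\Big\}\Big\rceil,\qquad p=\min\Big\{1,\frac{R-1}K\Big\},\qquad\eta=\frac{a\theta_*}L.$$
*Then $\frac1K\sum_k\mathbb E\|\nabla f(x_k)\|^2\le\epsilon^2$, and the expected number of full gradients is at most $R$. In particular, $\mathcal O(N)$ epochs and $1+\rho N$ full gradients suffice.*

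*Proof.* The expected number of refreshes is $1+p(K-1)\le R$. Moreover, $q\ge\min\{1,R/(2K)\}$. Hence $K\theta_*\ge\min\{K,\sqrt{KR/(2\rho)}\}\ge4N/a$, and Theorem 3.1 applies. □

**Remark 3.1.** *For AO and $p>1/2$, Theorem 3.1 recovers the rate of [1]. For RR, it gives the bound $8L\Delta/K$ for every $p\ge n^{-1/2}$. The oracle cost of the variance reduction step thus falls from $\Theta(nN)$ in [1, 15, 16] to $\mathcal O(n+\sqrt nN)$ for RR, and to $\mathcal O(n+sN)$ for BO. The inner loops still cost $\mathcal O(nN)$, which exceeds the total cost in [10–12]. Lemma 4.1 shows that this is unavoidable for the iterates $x_k$ of Algorithm 1.*

**Remark 3.2.** *If $p>0$ and $\eta L\le a\min\{1,\sqrt{p/\rho}\}$, then (6) holds for all $K$ with the same step size. Thus $\sum_k\mathbb EG_k^2<\infty$, and $\nabla f(x_k)\to0$ almost surely.*

## 4 Lower bounds

Fix $n\ge4$, $K\ge1$ and $L,\Delta,\eta,\epsilon>0$ with $N=L\Delta/\epsilon^2\ge1$. Put
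$$\theta=\min\{\eta L,1\}.$$
An instance is *admissible* if it satisfies Assumption 3.1 and every $f_j$ is bounded below, as in [1]. A *run* is an execution of $K$ epochs with any sequence of permutations and any set of refresh epochs containing the first. A statement about all runs therefore covers all randomized and adaptive rules. We number the inner steps consecutively by $t=0,1,\dots$.

Two reductions are used below.

*Scaling.* Suppose that the $F_j$ are $\Lambda$-smooth and their mean $F$ has initial gap at most $N/\Lambda$. Then
$$f_j(x)=\frac{\Lambda\epsilon^2}LF_j\Big(\frac{Lx}{\Lambda\epsilon}\Big)$$
satisfy Assumption 3.1, and $\nabla f=\epsilon\nabla F$ at corresponding points. Runs on the $f_j$ correspond to runs on the $F_j$ with inner step size $\gamma=\eta L/(\Lambda n)$.

*Boundedness.* Each of our components is a function bounded below plus a quadratic form of absolute value at most $\|x\|^2/2$. There are finitely many runs, so some ball $\mathcal B$ contains all their iterates. Adding $\operatorname{dist}(x,\mathcal B)^2$ makes every component bounded below. This changes no run and no gradient at an iterate, does not increase the initial gap, and adds at most $2$ to the smoothness constant.

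The first lemma bounds the progress made in one epoch.

**Lemma 4.1.** *If $\eta L>2n$ or $K\le N/(12\theta)$, there is an admissible one-dimensional instance with identical components on which $\|\nabla f(x_k)\|\ge\epsilon$ for all $k\le K$.*

*Proof.* With identical components, the algorithm is gradient descent with step size $\eta/n$. If $\eta L>2n$, take $f(x)=Lx^2/2$ and $x_1=\sqrt{2\Delta/L}$. The squared gradient never falls below $2L\Delta\ge\epsilon^2$.

Otherwise, scale with $\Lambda=1$, so that $\gamma\le2$. Define
$$\omega_t=(1+\gamma)^{-\operatorname{dist}(t,n\mathbb Z)},\qquad u_0=0,\qquad u_{t+1}=u_t+\gamma\omega_t.$$
Set $F'(u_t)=-\omega_t$ for $0\le t\le nK$ and interpolate linearly. Set $F'=-1$ on $u\le0$, and $F'(u)=\min\{0,u-u_{nK}-1\}$ on $u\ge u_{nK}$.

Since $|\omega_{t+1}-\omega_t|\le\gamma\omega_t$, the function $F$ is $1$-smooth. Gradient descent visits the points $u_t$, and $|F'|=1$ at every epoch boundary. One epoch advances $u$ by at most $\min\{\gamma n,2(1+\gamma)\}\le6\theta$. The initial gap is therefore at most $6K\theta+1/2\le N$. □

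Next, we bound the progress made with one reference point. The iterate must descend a slope of length of order $\Delta/\epsilon$, a device also used in [22] for noise that grows with distance. In our construction, an old reference point shakes the iterate sideways. The sideways displacement activates a barrier, which stops the descent until the next refresh.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$. For $U>0$, define $\varphi$ by $\varphi(0)=0$ and $\varphi'(u)=-\min\{1,\max\{0,U+1-u\}\}$. For a scalar $u$ and a vector $y$, let
$$F(u,y)=\varphi(u)+32(1-\cos u)\psi(\|y\|)+\tfrac12\|y\|^2.$$
There is an absolute constant $M\ge34$, independent of $U$ and of the dimension, such that $F$ is $M$-smooth and
$$|\partial_uF|\le33,\qquad \nabla_yF=\mu(u,y)\,y\quad\text{with }1\le\mu(u,y)\le M.$$
Also, $F(0,0)-\inf F=U+1/2$. If $u\le U$ and $\|y\|\le1$, then $\partial_uF=-1$. If $\|y\|>1$, then $\|\nabla_yF\|>1$. Thus
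$$\|\nabla F(u,y)\|\ge1\quad\text{whenever }u\le U.\tag{7}$$

Assume $\eta L\le2n$, and set
$$\Lambda=64M,\qquad\gamma=\frac{\eta L}{\Lambda n},\qquad m=\Big\lfloor\min\Big\{\frac n4,\frac{2n}{\eta L}\Big\}\Big\rfloor\ge1.$$
Then
$$m\ge\frac n8\min\Big\{1,\frac1{\eta L}\Big\},\qquad\frac{\theta}{512M}\le\gamma m\le\frac1{32M}.\tag{8}$$
Fix the absolute constants $A=128\sqrt M$, $Y=80A$ and $\beta=1/(MY^2)$. We use three instances, each started at the origin.

**(a) Cyclic order $(0,\dots,n-1)$, $\rho=1$, $d=2$.** Let $F_j=F+\beta uw_jy$. The scalars $w_j$ consist of $2m$ entries $+1$ followed by $2m$ entries $-1$, repeated $\lfloor n/(4m)\rfloor$ times. The remaining entries are zero.

**(b) Any permutations, $\rho=n^{-1/2}$, $d=n+1$.** Let $F_j=F+\beta u\langle w_j,y\rangle$, where $w_j=e_j-\frac1n\mathbf 1\in\mathbb R^n$ and $e_j$ is a standard basis vector.

**(c) Any permutations, $\rho=1/n$, $d=1$.** Let $F_j(u)=\varphi(u)+w_ju^2/2$. Here $m$ of the $w_j$ equal $+1$, another $m$ equal $-1$, and the rest are zero.

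In each case $\sum_jw_j=0$ and $\|w_j\|\le1$.

**Lemma 4.2.** *There is an absolute constant $C\ge1$ such that, in each of the cases (a)–(c) and in every run with the stated permutations, the $u$-coordinates of $x_{k+1}$ and $\tau_k$ differ by at most $C/(\rho\theta)$.*

*Proof.* Let $\hat w_t$ be the $w_j$ of the sample used at step $t$. Let $\xi_t$ and $z_t$ be the $u$- and $y$-coordinates of the current iterate minus the reference point used at that step.

*Case (c).* While the reference point is unchanged,
$$\xi_{t+1}=(1-\gamma\hat w_t)\xi_t-\gamma\varphi'(u_t).$$
The product of the multipliers over an epoch is $(1-\gamma^2)^m\le1-\gamma^2m/2$. Every partial product is at most $(1+\gamma)^m\le2$. One epoch therefore changes $|\xi|$ to at most $(1-\gamma^2m/2)|\xi|+2\gamma n$. By induction and (8), at epoch boundaries
$$|\xi|\le\frac{4n}{\gamma m}\le\frac{2048Mn}\theta.$$

*Cases (a) and (b).* With $\mu_t=\mu(u_t,y_t)$, the updates are
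$$u_{t+1}=u_t-\gamma\partial_uF(u_t,y_t)-\gamma\beta\langle\hat w_t,z_t\rangle,\qquad
y_{t+1}=(1-\gamma\mu_t)y_t-\gamma\beta\xi_t\hat w_t.\tag{9}$$
For $t'<t$, it follows that
$$y_t=\lambda_{t'-1}y_{t'}-\gamma\beta\sum_{l=t'}^{t-1}\lambda_l\xi_l\hat w_l,\qquad\lambda_l=\prod_{j=l+1}^{t-1}(1-\gamma\mu_j).\tag{10}$$
The weights $\lambda_l$ lie in $[0,1]$ and are nondecreasing in $l$.

*Step 1: two properties of the order.* Let $W=\lceil1/\gamma\rceil\le2/\gamma$. Put $J=m$ in case (a) and $J=\sqrt m/2$ in case (b). We claim the following.

- **(P1)** The sum of $\hat w_t$ over at most $W$ consecutive steps has norm at most $AJ$.
- **(P2)** Any $8m$ consecutive steps contain a stretch of $2m$ consecutive steps such that $\|\sum_{l\in I}\alpha_l\hat w_l\|\ge J$ whenever $I$ consists of $m$ consecutive steps of the stretch and all $\alpha_l\ge1$.

In case (a), all partial sums from time zero lie in $[0,2m]$, which gives (P1). Successive constant-sign blocks of length $2m$ start fewer than $6m$ steps apart, which gives (P2).

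In case (b), complete epochs sum to zero, and $\ell$ distinct vectors $w_j$ have a sum of norm at most $\sqrt\ell$. By (8), $\min\{n,W\}\le1024Mm$. The sum in (P1) therefore has norm at most $2\sqrt{\min\{n,W\}}\le AJ$. Since $n\ge4m$, any $8m$ consecutive steps contain $2m$ consecutive steps of one epoch. Within that stretch,
$$\Big\|\sum_{l\in I}\alpha_l\hat w_l\Big\|^2=\sum_{l\in I}\alpha_l^2-\frac1n\Big(\sum_{l\in I}\alpha_l\Big)^2\ge\Big(1-\frac mn\Big)m\ge J^2.$$
This proves (P2).

Now put $H=8/(\gamma\beta J)$. Since $\gamma J\le1$, we have $H\ge8MY^2$. We prove by induction on $t$ that $\|y_t\|\le Y$ and that $u_t$ is within $2H$ of the $u$-coordinate of the reference point used at step $t-1$. At $t=0$ we have $y_0=0$ and $\xi_0=0$.

Assume both statements before time $t$. For $l<t$, they imply
$$|\xi_l|\le2H,\qquad\|z_l\|\le2Y,\qquad|u_{l+1}-u_l|\le\gamma(33+2\beta Y)\le\gamma M\le\tfrac1{32}.\tag{11}$$

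*Step 2: the bound on $y_t$.* Apply (10) with $t'=\max\{0,t-W\}$. Its first term has norm at most $Y/2$, because either $y_{t'}=0$ or $\lambda_{t'-1}\le e^{-1}$.

We have $\xi_{l+1}=0$ at a refresh and $\xi_{l+1}=\xi_l+u_{l+1}-u_l$ otherwise. In both situations,
$$|\xi_{l+1}-\xi_l|\le2|u_{l+1}-u_l|+|\xi_l|-|\xi_{l+1}|.$$
The total variation of $\xi_{t'},\dots,\xi_{t-1}$ is thus at most $4M+2H$. For $\alpha_l=\lambda_l\xi_l$, monotonicity of $\lambda_l$ gives
$$|\alpha_{t'}|+\sum_{l=t'}^{t-2}|\alpha_{l+1}-\alpha_l|\le2H+(4M+2H)\le5H.$$
Summation by parts and (P1) now yield
$$\|y_t\|\le Y/2+5\gamma\beta HAJ=Y/2+40A=Y.$$

*Step 3: the barrier cannot be crossed.* Let $(\bar u,\bar y)$ be the reference point used at step $t-1$. Suppose, for a contradiction, that $\sigma(u_t-\bar u)>2H$ for some $\sigma\in\{-1,1\}$. For times since the last refresh, put $\chi_l=\sigma(u_l-\bar u)$.

Choose $h\in[H+1,H+1+2\pi)$ with $\bar u+\sigma h\in\sigma\pi/2+2\pi\mathbb Z$. The sequence $\chi_l$ starts at $0$ and ends above $2H\ge h+1$. By (11), there are times $t_0<t_1\le t-1$ after the last refresh such that
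$$|\chi_l-h|\le1\quad(t_0\le l\le t_1),\qquad\chi_{t_1}-\chi_{t_0}\ge\tfrac32.\tag{12}$$
At these times $\sigma\sin u_l=\cos(\chi_l-h)\ge1/2$. Hence
$$\sigma\partial_uF(u_l,y_l)\ge16\psi(\|y_l\|)-1.$$

To cancel the term $\langle\hat w_l,z_l\rangle$ in (9), introduce
$$\zeta_l=\chi_l-\frac{\|z_l\|^2}{2h}.$$
Use (9), $\xi_l=\sigma\chi_l$ and $\|z_{l+1}\|^2-\|z_l\|^2\ge2\langle z_l,y_{l+1}-y_l\rangle$. For $t_0\le l<t_1$, we obtain
$$\begin{aligned}
\zeta_{l+1}-\zeta_l&\le-\gamma\sigma\partial_uF(u_l,y_l)+\gamma\beta\sigma\langle\hat w_l,z_l\rangle\frac{\chi_l-h}h+\frac{\gamma\mu_l\langle z_l,y_l\rangle}h\\
&\le\gamma\Big(1-16\psi(\|y_l\|)+\frac{1+2MY^2}h\Big)\le\gamma\big(2-16\psi(\|y_l\|)\big).
\end{aligned}\tag{13}$$

Consider any $8m$ consecutive steps in $[t_0,t_1)$, and take the stretch given by (P2). Let $l$ be one of its first $m$ steps, and apply (10) between times $l$ and $l+m$. All weights are at least $1-\gamma mM\ge1/2$, and all values of $\sigma\xi$ are at least $H$. By (P2),
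$$\|y_l\|+\|y_{l+m}\|\ge\gamma\beta\frac H2J=4.$$
So $\psi=1$ at one time in each of $m$ disjoint pairs. The sum of (13) over these $8m$ steps is at most $\gamma(16m-16m)=0$.

Partition $[t_0,t_1)$ into such blocks and a remainder of fewer than $8m$ steps. This gives $\zeta_{t_1}-\zeta_{t_0}\le16\gamma m\le1/2$. Consequently,
$$\chi_{t_1}-\chi_{t_0}\le\tfrac12+\frac{2Y^2}h\le1,$$
which contradicts (12). The induction is complete.

Finally, $J\ge\rho m$ in both cases, since $m\le n/4$. By (8), $2H\le8192M/(\beta\rho\theta)$. □

The two lemmas give a lower bound for all refresh rules.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Take any of the cases (a)–(c), with its permutations, its $\rho$ and its $d$. Let $R\ge1$, and suppose that*
$$K\le cN/\theta\qquad\text{or}\qquad R\le c\rho\theta N.$$
*Then there is an admissible instance of dimension at most $d$ on which every run with at most $R$ full gradients satisfies $\|\nabla f(x_k)\|\ge\epsilon$ for all $k\le K$. Hence, whatever the constant step size, a guarantee of $\min_k\|\nabla f(x_k)\|<\epsilon$ requires*
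$$K>cN\qquad\text{and}\qquad KR>c^2\rho N^2.$$

*Proof.* Take $c=1/(2C\Lambda)\le1/12$. Lemma 4.1 covers the first alternative and the case $\eta L>2n$.

In the remaining case, $1\le R\le c\rho\theta N$ implies $N\ge\Lambda$. Set $U=N/(2\Lambda)$, so that the initial gap $U+1/2$ is at most $N/\Lambda$. After the boundedness modification, the components are $(M+3)$-smooth and hence $\Lambda$-smooth.

By Lemma 4.2, with at most $R$ refreshes the $u$-coordinate of every $x_k$ is at most $RC/(\rho\theta)\le U$. The gradient of the mean has norm at least $1$ there. This follows from (7) in cases (a) and (b), and from $\varphi'=-1$ in case (c). Scaling proves the first claim. The second follows by negating both alternatives and multiplying them. □

This matches the trade-off in Corollary 3.1. For Bernoulli refreshes, it gives the converse of Theorem 3.1.

**Corollary 4.1.** *In each of the cases (a)–(c), for all $p\in[0,1]$, $K\ge1$ and $\eta>0$, some admissible instance satisfies*
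$$\mathbb E\min_{k\le K}\|\nabla f(x_k)\|^2\ge\frac c6\cdot\frac{L\Delta}K\max\{1,\sqrt{\rho/q}\}.$$

*Proof.* Choose $\epsilon$ so that $N=3K\theta_*/c$, and let $R=3qK$. Both numbers are at least $1$, because $q\ge1/K$ and $\rho\le1$.

If $\theta\le\theta_*$, then $K\le cN/\theta$. Otherwise $\theta_*<1$, so $q=\rho\theta_*^2$ and $R=c\rho\theta_*N\le c\rho\theta N$. Theorem 4.1 applies in both situations. By Markov's inequality, the number of refreshes is at most $1+2qK\le R$ with probability at least $1/2$. The expectation is therefore at least $\epsilon^2/2$, as claimed. □

Case (a) shows that Theorem 3.1 is tight for AO. Case (b) shows that it is tight for RR, and that no order improves on RR when $d\ge n+1$. Case (c) shows that BO is optimal up to a factor depending only on $d$.

We finish with a comparison against sampling with replacement.

**Proposition 4.1.** *Replace each permutation in Algorithm 1 by $n$ independent uniform indices. Let $K\ge8$ and $q\le n^{-1/2}$. There is an absolute constant $c'>0$ such that, for every $\eta>0$, some admissible instance satisfies*
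$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|^2\ge\frac{c'L\Delta}{K(nq^2)^{1/3}}.$$

*Proof.* Put $\theta_0=(nq^2)^{1/3}$, so that $K\theta_0\ge1$. If $\eta L\le\theta_0$ or $\eta L>2n$, apply Lemma 4.1 with $N=12K\theta_0$. Its instance does not depend on how samples are drawn.

Otherwise, rescale the objective so that $L=4$. Then $\gamma=\eta/n\le1/2$ and $\nu=1/(4\eta K)\le1$. Take
$$f_j(u,y)=\tfrac\nu2u^2+\tfrac12y^2+w_juy,\qquad u_0=\sqrt{2\Delta/\nu},\quad y_0=0,$$
where the $w_j\in\{-1,0,1\}$ have zero sum and at most one of them vanishes. The boundedness modification makes this instance admissible.

Conditionally on all refresh decisions, the mean of $u_t$ is $(1-\gamma\nu)^tu_0\ge\frac34u_0$ for $t\le nK$. Each epoch lowers this mean by at least $\frac34\eta\nu u_0$, whose square is at least $\eta\Delta/(4K)$.

Let $\ell=\lceil1/(4q)\rceil\le\lceil K/4\rceil$. In each epoch $k>\lceil K/4\rceil$, the reference point is at least $\ell$ epochs old with probability $(1-p)^\ell\ge1-q\ell\ge1/4$. With $\xi_t$ defined as in Lemma 4.2, Jensen's inequality gives, throughout those epochs,
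$$\mathbb E\xi_t^2\ge V_0:=\frac{\eta\Delta}{256Kq^2}.$$
Since $y_{t+1}=(1-\gamma)y_t-\gamma\hat w_t\xi_t$, independence gives
$$\mathbb Ey_{t+1}^2\ge(1-\gamma)^2\mathbb Ey_t^2+\gamma^2V_0/2.$$
By the start of any epoch $k\ge K/2+2$, this recursion has run for at least $nK/4$ steps. Therefore
$$\mathbb E\|\nabla f(x_k)\|^2\ge\big(1-(1-\gamma)^{nK/2}\big)\frac{\gamma V_0}4\ge(1-e^{-1/8})\frac{\eta^2\Delta}{1024K\theta_0^3}.$$
At least $K/4$ of the epochs $k\le K$ qualify, and $\eta>\theta_0/4$. The claim follows. □

**Remark 4.1.** *In the same range of $q$, Theorem 3.1 gives $8L\Delta/\big(K(nq^2)^{1/4}\big)$ for RR. This is smaller by a factor of order $(nq^2)^{-1/12}$. For $p=0$ and small $\epsilon$, RR needs $\mathcal O(\sqrt nN^2)$ inner steps, whereas independent sampling needs $\Omega(N^3)$. The latter exponent agrees with the $\epsilon^{-6}$ bound of [22] for general oracles whose variance grows with distance.*

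## 5 Conclusion

This paper determined the worst-case rate of PVR-RG for every refresh probability. Up to constant factors, $K$ epochs and $R$ full gradients reach accuracy $\epsilon$ exactly when $K\gtrsim N$ and $KR\gtrsim\rho N^2$. Here $\rho$ is $1$ for the worst order, $n^{-1/2}$ for random reshuffling and for the best order in high dimension, and $1/n$ for the best order in fixed dimension. The lower bounds concern the epoch iterates of Algorithm 1 with a constant step size, and they do not restrict other estimators. Varying step sizes and the exact dependence on intermediate dimensions are left open.
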